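# A Sharp Domain Adaptation Bound for All Posteriors in a PAC-Bayesian Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Germain et al. bound the target risk of the Gibbs classifier by its source risk, a domain disagreement, and a term controlled by the chi-squared divergence between the domains. We give a PAC-Bayesian bound that converges instead to the smallest value compatible with the source domain, the target marginal and the divergence. It covers every superlinear divergence, and it can tend to $0$ where the previous bounds equal $1$. For the chi-squared divergence, this value cannot in general be certified from $m$ examples at a rate better than $m^{-1/4}$, even for one classifier. Nevertheless, certifying it for all posteriors at once adds only about $\sqrt{\mathrm{KL}(\rho\|\pi)/m}$. We determine this additional cost, up to a logarithmic factor, for every finite and strictly convex superlinear divergence.

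## 1 Introduction

In unsupervised domain adaptation, a classifier learned from labeled source data and unlabeled target data must be certified on the target domain. The PAC-Bayesian analysis of Germain et al. [1] leaves one term that cannot be observed, and controls it by a divergence between the domains. In that analysis and its refinements [2, 3], the target sample serves only to measure the disagreement of the voters. It carries more information, because any part of the divergence spent on moving the inputs is no longer available for changing the labels.

We construct a bound that uses this information in full. Its validity requires neither a bounded density ratio nor an accurate estimate of that ratio. The main difficulty is that the optimal value is a nonlinear function of the posterior and an unstable function of the domains. We show that this instability does not affect the price of learning the posterior.

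Section 2 fixes the notation and Section 3 recalls earlier results. Section 4 contains the new bounds and the lower bounds.

## 2 PAC-Bayesian Setting

Let $X\subseteq\mathbb R^d$ and $Y=\{-1,+1\}$. Let $\mathcal H$ be a set of voters $h:X\to Y$ with a prior $\pi$. As in [1], $\mathcal H$ is finite, but we use this only for the measurability of suprema. We consider posteriors $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$, and put
$$f_\rho(x)=\mathbf E_{h\sim\rho}h(x),\qquad \ell_\rho(x,y)=\tfrac12\big(1-yf_\rho(x)\big).$$
On a domain $P$ with marginal $D$, the risk of the Gibbs classifier $G_\rho$, the expected disagreement and the expected joint error are
$$R_P(G_\rho)=\mathbf E_P\,\ell_\rho,\qquad d_D(\rho)=\tfrac12\mathbf E_D(1-f_\rho^2),\qquad e_P(\rho)=\mathbf E_P\,\ell_\rho^2 .$$
They satisfy $R_P(G_\rho)=\frac12d_D(\rho)+e_P(\rho)$.

The source and target domains are $P_s$ and $P_t$, with marginals $D_s$ and $D_t$. We observe independent samples $S\sim P_s^m$ and $T\sim D_t^n$, and set $N=m+n$. Expectations over the domains are written $\mathbf E_s,\mathbf E_t$, and sample averages $\hat{\mathbf E}_S,\hat{\mathbf E}_T$.

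## 3 Known Domain Adaptation Bounds for the Gibbs Classifier

**Theorem 1** (Theorem 2 and Proposition 4 of [1]). *For every $\rho$,*
$$R_{P_t}(G_\rho)\le R_{P_s}(G_\rho)+\tfrac12|d_{D_t}(\rho)-d_{D_s}(\rho)|+\lambda_\rho,\qquad \lambda_\rho=|e_{P_t}(\rho)-e_{P_s}(\rho)|.\tag{1}$$
*If $P_t\ll P_s$, then*
$$\lambda_\rho\le\sqrt{\chi^2(P_t\|P_s)\,e_{P_s}(\rho)}.\tag{2}$$

Apart from its absolute values, (1) is an identity, and $\lambda_\rho$ depends on target labels. The guarantee available without such labels is therefore the combination of (1) and (2). Its empirical form follows from Theorem 3 of [1].

The same authors later showed [2, 3] that, for $P_t\ll P_s$ and $q>1$,
$$R_{P_t}(G_\rho)\le\tfrac12d_{D_t}(\rho)+\beta_q\,e_{P_s}(\rho)^{1-1/q},\qquad \beta_q=\|dP_t/dP_s\|_{L^q(P_s)}.\tag{3}$$
They also allow target mass outside the source support, at the price of a further unobservable term. We do not treat that case.

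Distributionally robust bounds [4] and recent change of measure inequalities [5] handle other divergences, but do not use $D_t$. Unlabeled data restrict the set of possible domains in [6] and [7]. The finite-sample results of [7] assume bounded overlap and involve the error of a density ratio estimate.

The closest method to ours is that of dual bounds for partially identified causal effects [8, 9], where a working model selects a dual variable and validity does not depend on that model. We borrow this idea. Those results concern a fixed estimand, for which they give a finer asymptotic analysis under regularity conditions. Measuring the difficulty of a fixed functional by Hellinger balls is also classical [10, 11]. Our subject is a finite-sample bound that holds for all posteriors simultaneously.

## 4 New Results

### 4.1 Improvement of Theorem 1

Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi(1)=0$ and $\varphi(r)/r\to\infty$. We assume $\varphi(1\pm1/N)\le1$, which holds for large $N$ whenever $\varphi$ is finite near $1$.

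A pair of domains $Q=(Q_s,Q_t)$ is *admissible* if
$$Q_t\ll Q_s\qquad\text{and}\qquad \mathbf E_{Q_s}\varphi(dQ_t/dQ_s)\le1 .$$
Admissible pairs form a convex set, and we assume that $(P_s,P_t)$ is one of them. The choice $\varphi(r)=(r-1)^2/\kappa$ expresses $\chi^2(P_t\|P_s)\le\kappa$. Bounds on $\beta_q$, including $q=\infty$, and on $\mathrm{KL}(P_t\|P_s)$ are also of this form.

Define
$$U_0(\rho)=\sup\{R_{Q_t}(G_\rho):\ (P_s,Q_t)\text{ is admissible and }Q_t\text{ has marginal }D_t\}.$$
Any bound that depends only on $(P_s,D_t,\varphi)$ is at least $U_0$. For the chi-squared divergence there is an explicit comparison with Section 3. Put
$$w=\frac{dD_t}{dD_s},\qquad \bar\ell_\rho(x)=\mathbf E_s[\ell_\rho\mid x],\qquad \sigma_\rho^2=\mathbf E_s(\ell_\rho-\bar\ell_\rho)^2 .$$

**Theorem 2.** *Let $\chi^2=\chi^2(P_t\|P_s)<\infty$ and $\chi_X^2=\chi^2(D_t\|D_s)$. For every $\rho$,*
$$R_{P_t}(G_\rho)\le R_{P_s}(G_\rho)+(\mathbf E_t\bar\ell_\rho-\mathbf E_s\bar\ell_\rho)+\sigma_\rho\sqrt{\chi^2-\chi_X^2}.\tag{4}$$
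*The right-hand side is at most the bound given by (1) and (2), and at most the bound (3) with $q=2$.*

*Proof.* Let $r=dP_t/dP_s$, so that $\mathbf E_s[r\mid x]=w$. Then
$$R_{P_t}(G_\rho)-\mathbf E_t\bar\ell_\rho=\mathbf E_s(r-w)(\ell_\rho-\bar\ell_\rho),\qquad \mathbf E_s(r-w)^2=\chi^2-\chi_X^2 .$$
The Cauchy–Schwarz inequality gives (4), as in bounds on omitted variable bias [12].

Let $Z=\ell_\rho^2$ and $\bar Z=\mathbf E_s[Z\mid x]$. Since $\ell_\rho-Z=(1-f_\rho^2)/4$ depends only on $x$, we have $\operatorname{Var}_sZ=\operatorname{Var}_s\bar Z+\sigma_\rho^2$ and
$$\mathbf E_t\bar\ell_\rho=\tfrac12d_{D_t}(\rho)+\mathbf E_s w\bar Z\le\tfrac12d_{D_t}(\rho)+\mathbf E_sZ+\sqrt{\chi_X^2\operatorname{Var}_s\bar Z}.$$
By Cauchy–Schwarz in $\mathbb R^2$, the right-hand side of (4) is at most
$$\tfrac12d_{D_t}(\rho)+\mathbf E_sZ+\sqrt{\chi^2\operatorname{Var}_sZ}\ \le\ \tfrac12d_{D_t}(\rho)+\sqrt{(1+\chi^2)\,\mathbf E_sZ^2}.$$
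Both comparisons follow from $\operatorname{Var}_sZ\le\mathbf E_sZ^2\le\mathbf E_sZ=e_{P_s}(\rho)$. ∎

The last term of (4) vanishes under covariate shift, however far apart the marginals are.

The gain can be the whole range of the risk. Let $D_s$ be uniform on $\{0,1\}$, let all labels be $+1$, and let $D_t$ be concentrated at $1$. Take one voter, which errs only at $0$, and $\kappa=1$. Then (1) gives $1$ even with the exact value of $\lambda_\rho$, and (3) gives $1$ for every $q$. A bound that ignores $D_t$ cannot do better, since the target could have been concentrated at $0$. Both (4) and $U_0$ equal $0$.

The quantities in (4) cannot be estimated uniformly over all domains. We next show that $U_0$ can still be approached by an empirical bound that is always valid.

### 4.2 A PAC-Bayesian Bound That Reaches $U_0$

The statement uses three quantities.

**Nearby domains.** Give each target point the dummy label $\star$. A pair $Q$ defines a measure $\bar Q$ on $X\times\{-1,+1,\star\}$, equal to $mQ_s$ on $X\times Y$ and to $n$ times the marginal of $Q_t$ on $X\times\{\star\}$. With $H^2(\bar Q,\bar P)=\int(\sqrt{d\bar Q}-\sqrt{d\bar P})^2$, set
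$$U_\eta(\rho)=\sup\{R_{Q_t}(G_\rho):\ Q\text{ admissible},\ H^2(\bar Q,\bar P)\le\eta\}.$$
This is concave and nondecreasing in $\eta$, and agrees with $U_0$ at $\eta=0$.

**Working models.** A model $\theta$ assigns to each $x$ a distribution $(\theta_c(x))_c$ on $\{-1,+1,\star\}$. Fix a prior $\nu$ with positive weights on a countable set of models. Let $\bar P_\theta$ have marginal $\mu=mD_s+nD_t$ and conditional law $\theta$. Following [13], define
$$K=\min_\theta\Big\{H^2(\bar P,\bar P_\theta)+\ln\frac1{\nu(\theta)}\Big\}.$$
For instance, $K\le\ln M$ if one of $M$ equally weighted models is correct. The learner does not need to know $K$.

**Transfer function.** For $t\ge0$, let
$$\Omega(t)=\sup\{\mathbf E\,r\Delta:\ r\ge0,\ \mathbf Er=1,\ \mathbf E\varphi(r)\le1,\ 0\le\Delta\le1,\ \mathbf E\Delta^2\le t\},$$
where the supremum is over joint laws of $(r,\Delta)$. The function $\Omega$ is concave and nondecreasing, and $\min(1,\sqrt t)\le\Omega(t)\le1$. It tends to $0$ at $0$, because the feasible $r$ are uniformly integrable. Hölder's inequality gives the following values.

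| Assumption | Upper bound on $\Omega(t)$ |
|---|---|
| $\chi^2\le\kappa$ | $\sqrt{(1+\kappa)t}$ |
| $\beta_q\le B$, with $1<q\le2$ | $B\,t^{1-1/q}$ |
| $\beta_\infty\le B$ | $\sqrt{Bt}$ |

Finally, for $\delta\in(0,1)$, put
$$k_\rho=\lfloor\mathrm{KL}(\rho\|\pi)\rfloor+1,\qquad \tilde k_\rho=k_\rho\ln^3(e+em/k_\rho),\qquad L=K+40\ln(2N+1)+\ln\tfrac1\delta .$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\hat U$ be defined by (6) below, using only $S,T,\varphi,\pi,\nu,\delta$. For every admissible pair $(P_s,P_t)$, with probability at least $1-\delta$, every posterior $\rho$ satisfies*
$$R_{P_t}(G_\rho)\ \le\ \hat U(\rho)\ \le\ U_{CL}(\rho)+C\,\Omega\Big(\frac{\tilde k_\rho+L}{m}\Big)+C\sqrt{\frac{k_\rho+L}{n}}\,.\tag{5}$$

Note that the radius $CL$ does not contain $\mathrm{KL}(\rho\|\pi)$. We give the construction, then three lemmas, then the proof.

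**Construction.** An *index* is a tuple $j=(\theta,\tau,\alpha,\beta,\gamma,\epsilon)$. Its five numbers are multiples of $1/N$ in $[-3N^2,3N^2]$, with $\tau,\gamma,\epsilon>0$. Define the finite, convex, nondecreasing function
$$a(\psi)=\max\Big\{-\frac{\gamma m}4,\ \ \sup_{r\ge0}\big[r(\psi-\beta)-\tau\varphi(r)\big]-\alpha\Big\}.$$
We keep only the indices with $a(1-\gamma n)\le\gamma m$.

Let $\Psi(v)=v+v^2$. For $x\in X$ and $f\in[-1,1]$, let $g(x,f)$ be the smallest number $g$ that minimizes $\sum_c\theta_c(x)\Psi(v_c)$ subject to $\max_c|v_c|\le1$, where
$$v_\star=\frac g{\gamma n},\qquad v_y=\frac1{\gamma m}\,a\Big(\frac{1-yf}2-g\Big)\quad(y=\pm1).$$
The value $g=\gamma n$ is feasible. The function $g(x,f)$ takes the place of the half-disagreement $(1-f^2)/4$ of Theorem 1. Let $v_\rho(x,c)$ be the value of $v_c$ at this minimizer when $f=f_\rho(x)$.

We separate the part that does not depend on $\rho$ by setting
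$$g_\rho(x)=g(x,f_\rho(x)),\qquad g_0(x)=g(x,0),\qquad \psi_0=-\tfrac12-g_0,\qquad u_\rho=\ell_\rho-g_\rho-\psi_0,$$
$$v_0(x,\star)=\frac{g_0(x)}{\gamma n},\qquad v_0(x,y)=\frac{a(\psi_0(x))}{\gamma m},\qquad F_x(u)=a(\psi_0(x)+u)-a(\psi_0(x)).$$
Then $|v_0|\le1$. We drop the subscript of $F_x$, and write
$$F^\epsilon(u)=\min_{u'\in[0,2]}\Big\{F(u')+\frac{(u-u')^2}\epsilon\Big\}$$
for its Moreau envelope. The penalties are
$$L_\theta=40\ln(2N+1)+\ln\frac1{\delta\nu(\theta)},\qquad b(\epsilon)=\sup_{t\ge0}\Big\{2\Omega(t)-\frac t\epsilon\Big\},$$
$$p_S=4000\,\frac{\tilde k_\rho+L_\theta}{\epsilon m},\qquad p_T=3\sqrt{\frac{k_\rho+L_\theta}n}.$$
Let $\Sigma$ be the sum of $v_0+v_0^2/24$ over the $N$ observations. The bound is $\hat U=\min\{1,\inf_j\hat U_j\}$, where
$$\hat U_j(\rho)=\tau+\alpha+\beta+\gamma(\Sigma+24L_\theta)+\hat{\mathbf E}_SF^{2\epsilon}(u_\rho)+\hat{\mathbf E}_T(g_\rho-g_0)+b(\epsilon)+p_S+p_T.\tag{6}$$

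The values of $g$ may be of order $n$. The first lemma, a standard exchange argument, shows that the posterior moves them by at most $\frac12$.

**Lemma 4.** *The map $f\mapsto g(x,f)$ is $\frac12$-Lipschitz. Hence $u_\rho(x,y)$ lies in $[0,2]$ and is a $1$-Lipschitz function of $f_\rho(x)$.*

*Proof.* Including the constraints, the objective has the form $J_f(g)=A(g)+\sum_yB_y(\frac{1-yf}2-g)$, with $A$ and $B_y$ convex and possibly infinite. Here we use that $\Psi$ is convex and increases on $[-\frac14,\infty)$.

Let $g=g(x,f)$ and $g'=g(x,f')$, and suppose that $D=g'-g-\frac12|f-f'|>0$. Replace $(g,g')$ by $(g+D,g'-D)$. For each of the three convex functions, the two new arguments lie between the two old ones and have the same sum. Thus
$$J_f(g+D)+J_{f'}(g'-D)\le J_f(g)+J_{f'}(g').$$
So $g'-D$ minimizes $J_{f'}$, contrary to the choice of $g'$. Exchanging $f$ and $f'$ proves the first claim. The second follows from $u_\rho=1-\frac12yf_\rho-(g_\rho-g_0)$. ∎

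We record some properties of envelopes. Let $F\ge0$ be continuous and convex on $[0,2]$, with $F(0)=0$. Then $F^\epsilon$ has the same properties, and $(F^\epsilon)^{\epsilon'}=F^{\epsilon+\epsilon'}$. The minimizer $u'$ is at most $u$, and the derivative is $\dot F^\epsilon(u)=2(u-u')/\epsilon$. Moreover,
$$F\ge F^\epsilon+\tfrac\epsilon4(\dot F^\epsilon)^2\ge F^\epsilon+\tfrac\epsilon{16}(F^\epsilon)^2,\qquad F^{2\epsilon}\le F^\epsilon-\tfrac\epsilon8(\dot F^\epsilon)^2.\tag{7}$$
The first inequality is strong convexity of the minimized function. The second uses $0\le F^\epsilon\le2\dot F^\epsilon$. The third follows by using $u'$ in the definition of $F^{2\epsilon}$.

The next lemma pays for neither the range nor the slope of $F$. Envelope comparisons of this kind appear in [14] for Gaussian linear models, and related bounds for smooth losses appear in [15]. The proof uses offset symmetrization [16] and the covering technique of [17].

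**Lemma 5.** *Let $(F_x)$ be a uniformly bounded family of functions as above, and let $u_\rho$ be as in Lemma 4. For $\epsilon,A>0$, each of*
$$\mathbf E_sF^\epsilon(u_\rho)-\hat{\mathbf E}_SF(u_\rho)\qquad\text{and}\qquad\hat{\mathbf E}_SF^\epsilon(u_\rho)-\mathbf E_sF(u_\rho)$$
*is at most $4000(\tilde k_\rho+A)/(\epsilon m)$ for all $\rho$, with probability at least $1-e^{-A}$.*

*Proof.* Fix an integer $k\ge1$ and restrict to posteriors with $k_\rho=k$. Put $\Lambda=\ln(e+em/k)$.

*Symmetrization.* Let $\Phi=F^{\epsilon/2}$. By (7),
$$F^\epsilon+\tfrac\epsilon{16}\dot\Phi^2\le\Phi\le F-\tfrac\epsilon{16}\dot\Phi^2 .$$
Hence $m$ times either difference is at most
$$W=m\sup_\rho\Big\{\pm(\mathbf E_s-\hat{\mathbf E}_S)\Phi(u_\rho)-\tfrac\epsilon{16}(\mathbf E_s+\hat{\mathbf E}_S)\dot\Phi(u_\rho)^2\Big\},$$
with the appropriate sign. Introduce an independent copy of $S$, and swap corresponding points according to independent uniform signs $\xi_i$. The Jensen and Cauchy–Schwarz inequalities give $\mathbf Ee^{\lambda W}\le\mathbf Ee^{2\lambda V}$ for $\lambda>0$, where
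$$V=\sup_\rho\sum_{i=1}^m\Big[\xi_i\Phi_i(u_i)-\tfrac\epsilon{16}\dot\Phi_i(u_i)^2\Big],\qquad u_i=u_\rho(x_i,y_i),\quad\Phi_i=\Phi_{x_i}.$$
We now condition on $S$.

*Covering.* Fix $l\ge1$ and start from $\pi'=\pi$. As long as some point $x_i$ and sign $\varsigma$ satisfy $\varsigma(f_\rho-f_{\pi'})(x_i)>2^{-l}$, multiply $\pi'(h)$ by $\exp(2^{-l}\varsigma h(x_i))$ and normalize. By Hoeffding's lemma, each step lowers $\mathrm{KL}(\rho\|\pi')$ by at least $4^{-l}/2$. There are therefore at most $I=2k4^l$ steps.

The final $\pi'$ depends only on the multiset of pairs $(i,\varsigma)$ used. It takes at most $\binom{2m+I}{I}\le e^{I\Lambda}$ values. Put $u_i^l=(u_{\pi'}(x_i,y_i)-2^{-l})_+$ and $u_i^0=0$. Then $0\le u_i-u_i^l\le2^{1-l}$ for all $l\ge0$.

*Chaining.* Let $J=\lceil\log_4(1+m/k)\rceil\le\Lambda$ and $D_i^l=\Phi_i(u_i^l)-\Phi_i(u_i^{l-1})$. The vector $D^l$ ranges over a set $\mathcal D_l$ with $\ln|\mathcal D_l|\le3k4^l\Lambda$. All approximations lie below $u_i$, so convexity gives
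$$|D_i^l|\le2^{2-l}\dot\Phi_i(u_i),\qquad 0\le\Phi_i(u_i)-\Phi_i(u_i^J)\le2^{1-J}\dot\Phi_i(u_i).$$
Assign half of the negative quadratic term in $V$ to the last remainder. Together they contribute at most $32m4^{-J}/\epsilon\le32k/\epsilon$. Assign a fraction $\omega_l=\frac12(J^{-1}+2^{-l})$ of the other half to level $l$. Since $\sum_{l\le J}\omega_l\le1$,
$$V\le\frac{32k}\epsilon+\sum_{l=1}^JV_l,\qquad V_l=\max_{D\in\mathcal D_l}\{\langle\xi,D\rangle-c_l\|D\|^2\},\qquad c_l=\frac{\epsilon\omega_l4^l}{512}.$$
Hoeffding's lemma gives $\mathbf Ee^{2c_lV_l}\le|\mathcal D_l|$. We also have
$$2c_l\ge\frac{2^l\epsilon}{512},\qquad\sum_{l=1}^J\frac{\ln|\mathcal D_l|}{2c_l}\le\frac{1536\,k\Lambda^3}\epsilon .$$
Hölder's inequality with exponents $2^l$ now yields
$$\mathbf E\exp\Big(\frac\epsilon{512}\Big(V-\frac{1568\,k\Lambda^3}\epsilon\Big)\Big)\le1.$$
Take $\lambda=\epsilon/1024$. By Markov's inequality, outside an event of probability $2^{-k}e^{-A}$,
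$$\epsilon W\le3136\,k\Lambda^3+1024(A+k\ln2)\le4000(k\Lambda^3+A).$$
A union bound over $k$ finishes the proof. ∎

The last lemma shows that, for each model, our finitely many indices suffice for every posterior.

**Lemma 6.** *Fix $\rho$, $\theta$, and grid values $\epsilon>0$ and $\gamma\in[1/n,1]$. There is an index with these $\theta,\gamma,\epsilon$ such that*
$$\tau+\alpha+\beta+\gamma\int\Psi(v_\rho)\,d\bar P_\theta\ \le\ \sup_{Q\text{ admissible}}\Big\{R_{Q_t}(G_\rho)-\tfrac{3\gamma}{16}H^2(\bar Q,\bar P_\theta)\Big\}+\frac3N .$$

*Proof.* Call the supremum $\Gamma$.

*A dual function.* Consider
$$\mathcal L(Q,v)=R_{Q_t}(G_\rho)-\gamma\int v\,d\bar Q+\gamma\int\Psi(v)\,d\bar P_\theta .$$
Here $Q$ ranges over the admissible pairs whose marginals are dominated by $\mu$. The function $v$ ranges over the weakly compact set $\{|v|\le\frac14\}$ in $L^2(\mu\otimes\text{counting measure})$. The map $\mathcal L$ is affine and $L^1$-continuous in $Q$, and convex and weakly lower semicontinuous in $v$.

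Let $q,p$ be the densities of $\bar Q,\bar P_\theta$. The test function $v=\frac14\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}$, taken from [18] and with $0/0=0$, satisfies
$$v(q-p)-v^2p\ge\tfrac3{16}(\sqrt q-\sqrt p)^2 .$$
Thus $\sup_Q\min_v\mathcal L\le\Gamma$. By Sion's minimax theorem, there is a single $v$ with
$$c+\gamma\int\Psi(v)\,d\bar P_\theta\le\Gamma,\qquad c=\sup_Q\Big\{R_{Q_t}(G_\rho)-\gamma\int v\,d\bar Q\Big\}.\tag{8}$$

*Multipliers.* Relax the problem defining $c$, whose objective is linear, by allowing divergence at most $z_1$ and requiring $Q_t$ to have mass $z_2$. Its value is concave in $(z_1,z_2)$, nondecreasing in $z_1$, and never $+\infty$. It is finite near $(1,1)$, where $(P_s,z_2P_s)$ is feasible. Let $(\tau,\beta)$ be a supergradient at $(1,1)$, so that $\tau\ge0$, and put $\alpha=c-\tau-\beta$.

Apply the supergradient inequality to $(Q_s,rQ_s)$, with $Q_s$ arbitrary and $r$ constant. For $\mu$-almost every $x$ and both labels $y$, it gives
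$$r\big(\ell_\rho(x,y)-\gamma n\,v(x,\star)\big)-\gamma m\,v(x,y)\le\tau\varphi(r)+\alpha+\beta r\qquad\text{whenever }\varphi(r)<\infty.\tag{9}$$
One null set serves for all $r$, because $\varphi$ is continuous on its domain.

We have $c\le1+N/4\le3N/4$. Taking $r=1$ in (9) gives $\alpha+\beta\ge-N/4$, so $\tau\le N$ and $|\alpha+\beta|\le N$. Taking $r=1\pm1/N$ gives $c\pm\beta/N\ge-N/2$, so $|\beta|\le5N^2/4$. We can therefore raise each of $\tau,\alpha,\beta$ to the next strictly larger grid value. This preserves (9) and increases their sum by at most $3/N$.

*Pointwise minimization.* By (9) and $v\ge-\frac14$,
$$a\big(\ell_\rho(x,y)-\gamma n\,v(x,\star)\big)\le\gamma m\,v(x,y).$$
One of the two labels has $\ell_\rho\ge\frac12$. Since $\gamma n\ge1$, we get $a(1-\gamma n)\le a(\frac12-\frac{\gamma n}4)\le\gamma m$, so the index is kept.

The same display shows that $g=\gamma n\,v(x,\star)$ is feasible in the definition of $g_\rho(x)$, with objective at most the $\theta(x)$-average of $\Psi(v(x,\cdot))$. Hence $\int\Psi(v_\rho)\,d\bar P_\theta\le\int\Psi(v)\,d\bar P_\theta$, and (8) concludes. ∎

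*Proof of Theorem 3.*

*Step 1: concentration.* For a fixed index, each of the following six inequalities holds for all $\rho$ with probability at least $1-e^{-L_\theta}$:
$$\int v_0\,d\bar P-24L_\theta\ \le\ \Sigma\ \le\ \int\big(v_0+\tfrac18v_0^2\big)\,d\bar P+24L_\theta,\tag{10}$$
$$\mathbf E_sF^{3\epsilon}(u_\rho)-p_S\ \le\ \hat{\mathbf E}_SF^{2\epsilon}(u_\rho)\ \le\ \mathbf E_sF^\epsilon(u_\rho)+p_S,\tag{11}$$
$$-p_T\ \le\ (\hat{\mathbf E}_T-\mathbf E_t)(g_\rho-g_0)\ \le\ p_T.\tag{12}$$

For (10), use the exponential Markov inequality with $z=v_0/24$, together with $e^{-z-z^2}\le1-z$ and $e^{z+z^2}\le1+z+3z^2$.

For (11), apply Lemma 5 to $F^{2\epsilon}$ and to $F^\epsilon$.

For (12), the class $\{f_\rho:\mathrm{KL}(\rho\|\pi)\le k\}$ has Rademacher average at most $\sqrt{2k/n}$, by the Donsker–Varadhan inequality (see [19]). Lemma 4, contraction and McDiarmid's inequality then bound each one-sided deviation by
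$$\sqrt{2k/n}+\sqrt{(L_\theta+k\ln2)/(2n)},$$
outside an event of probability $2^{-k}e^{-L_\theta}$. Sum over $k\ge1$.

There are at most $(2N+1)^{15}$ indices per model. So (10)–(12) hold for all indices and posteriors with probability at least $1-\delta$. We work on this event.

*Step 2: validity.* Let $r=dP_t/dP_s$. Let $u_\rho-d$, with $d\in[0,2]$, be the minimizer defining $F^{3\epsilon}(u_\rho)$. The definition of $a$ gives
$$r(\ell_\rho-g_\rho-d)\le\tau\varphi(r)+\alpha+\beta r+a(\psi_0)+F^{3\epsilon}(u_\rho)-\frac{d^2}{3\epsilon}.$$
Taking $\Delta=d/2$ in the definition of $\Omega$ shows that $\mathbf E_s[rd-d^2/(3\epsilon)]\le b(\epsilon)$. Integrating under $P_s$, we obtain
$$R_{P_t}(G_\rho)\le\tau+\alpha+\beta+\gamma\int v_0\,d\bar P+\mathbf E_sF^{3\epsilon}(u_\rho)+\mathbf E_t(g_\rho-g_0)+b(\epsilon).$$
By the left inequalities in (10)–(12), this is at most $\hat U_j(\rho)$ for every $j$.

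*Step 3: choice of an index.* Fix $\rho$. Let $\theta$ attain $K$ and write $H_\theta^2=H^2(\bar P,\bar P_\theta)$, so that $L=L_\theta+H_\theta^2\ge64$. Put $t_0=(\tilde k_\rho+L)/m$. Since $\hat U\le1$, we may assume $t_0\le1$ and $L\le n$.

Let $\epsilon$ be $t_0/(2\Omega(t_0))$ rounded down to the grid. Rounding loses at most a factor $2$. Concavity gives $\Omega(t)\le\Omega(t_0)\max(1,t/t_0)$, so
$$b(\epsilon)\le2\Omega(t_0),\qquad t_0/\epsilon\le4\Omega(t_0),\qquad\epsilon m\ge L/4\ge16.\tag{13}$$

Let $\gamma_0$ be a supergradient of $\eta\mapsto U_\eta(\rho)$ at $\eta_0=1056L$. Then $0\le\gamma_0\le1/\eta_0$. The number
$$\max\{11\gamma_0,\ 16/(\epsilon m),\ (nL)^{-1/2}\}$$
lies in $[1/n,1]$. Let $\gamma$ be this number rounded up to the grid, which at most doubles it. Take $\tau,\alpha,\beta$ from Lemma 6.

*Step 4: tightness.* Define $v_1=v_0+F^\epsilon(u_\rho)/(\gamma m)$ on $X\times Y$, and $v_1=v_\rho$ on $X\times\{\star\}$. Put $\zeta=v_1+v_0^2/8$, so that $|\zeta|\le2$. The right inequalities in (10)–(12) give
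$$\hat U_j(\rho)\le\tau+\alpha+\beta+\gamma\int\zeta\,d\bar P+48\gamma L_\theta+b(\epsilon)+2p_S+2p_T.\tag{14}$$

For $p,q\ge0$ we have $\zeta(p-q)\le\frac14\zeta^2q+6(\sqrt p-\sqrt q)^2$. Also,
$$\zeta+\tfrac14\zeta^2\le v_1+\tfrac12v_1^2+\tfrac14v_0^2\le\Psi(v_1)+\tfrac12(v_1-v_0)^2 .$$
Therefore
$$\int\zeta\,d\bar P\le\int\big[\Psi(v_1)+\tfrac12(v_1-v_0)^2\big]\,d\bar P_\theta+6H_\theta^2 .$$

On $X\times Y$ we have $v_\rho\ge v_1\ge-\frac14$. By (7) and $\epsilon\gamma m\ge16$,
$$\Psi(v_\rho)-\Psi(v_1)\ge\tfrac12(v_\rho-v_1)\ge\frac{\epsilon\gamma m}{32}(v_1-v_0)^2\ge\tfrac12(v_1-v_0)^2.$$
On $X\times\{\star\}$ we have $|v_1-v_0|\le1/(2\gamma n)$, and this set has $\bar P_\theta$-mass at most $2n+2H_\theta^2$. Since $\gamma n\ge1$, it follows that
$$\gamma\int\zeta\,d\bar P\le\gamma\int\Psi(v_\rho)\,d\bar P_\theta+7\gamma H_\theta^2+\frac1{4\gamma n}.$$

Insert this in (14). Apply Lemma 6 and the inequality $H^2(\bar Q,\bar P_\theta)\ge\frac12H^2(\bar Q,\bar P)-H_\theta^2$ to get
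$$\hat U_j(\rho)\le\sup_Q\Big\{R_{Q_t}(G_\rho)-\tfrac{3\gamma}{32}H^2(\bar Q,\bar P)\Big\}+48\gamma L+b(\epsilon)+2p_S+2p_T+\frac1{4\gamma n}+\frac3N.$$
Because $3\gamma/32\ge\gamma_0$, the supremum is at most $U_{\eta_0}(\rho)-\gamma_0\eta_0$. By the choice of $\gamma$,
$$48\gamma L\le\gamma_0\eta_0+\frac{1536L}{\epsilon m}+96\sqrt{L/n},\qquad\frac1{\gamma n}\le\sqrt{L/n}.$$
The terms $\gamma_0\eta_0$ cancel, and (13) bounds the remaining terms as in (5). ∎

The next statement identifies the limit of the bound.

**Proposition 7.** *Fix $\varphi$, an admissible pair and $\rho$.*

*(a) If $\eta/\min(m,n)\to0$, then $U_\eta(\rho)\to U_0(\rho)$.*

*(b) There is a prior $\nu$, depending only on $X$, such that $\hat U(\rho)\to U_0(\rho)$ in probability when $m=n\to\infty$ and $\delta=1/m$.*

*Proof.* (a) Take admissible pairs $Q^i$ whose sources and target marginals converge in total variation to $P_s$ and $D_t$. Use densities with respect to a common dominating measure. The densities of $Q_t^i$ are bounded by those of their marginals, so they are uniformly integrable. A subsequence therefore converges weakly in $L^1$.

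The admissible set is convex. It is closed in $L^1\times L^1$, by Fatou's lemma and superlinearity, and hence weakly closed. The limit is thus a competitor in the definition of $U_0$, and the risks converge along the subsequence. This gives $\limsup U_\eta\le U_0$, while $U_\eta\ge U_0$ always holds.

(b) Let $\nu$ charge every rational-valued model that is a step function on finitely many dyadic cubes and constant elsewhere. These are dense among all models in $L^1(D_s+D_t)$. Hence $K=o(m)$, and (a) and Theorem 3 give the upper limit.

Step 1 of the proof above involves only $(P_s,D_t)$. Step 2 therefore applies to every competitor in the definition of $U_0$, which gives $\hat U\ge U_0$ on the same event. ∎

The bound thus reaches the best possible value on every admissible pair, without any smoothness assumption. In the example of Section 4.1 it tends to $0$. A poor choice of $\nu$ can slow this convergence, but cannot make the bound invalid.

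### 4.3 On the Necessity of the Terms in Theorem 3

Call a statistic $\hat B$ *valid* if, for every admissible pair, $R_{P_t}(G_\rho)\le\hat B(\rho)$ for all $\rho$ with probability at least $1-\delta$.

**Theorem 8.** *Fix $\delta\in(0,1)$.*

*(i) For every valid $\hat B$, every admissible pair and every $\rho$,*
$$\Pr\big(\hat B(\rho)\ge U_\eta(\rho)\big)\ge1-\delta-\sqrt\eta .$$

*(ii) Let $\varphi$ be finite and strictly convex, and fix $t\in(0,1]$. Let $m,n\to\infty$ and $\eta=o(\min(m,n))$. There are problems with $M=\lceil e^{tm}\rceil$ voters and a uniform prior on which every valid $\hat B$ satisfies, with probability at least $1-\delta-o(1)$,*
$$\hat B(\rho)\ge U_\eta(\rho)+\tfrac13\Omega(t)\quad\text{for some }\rho\text{ with }\mathrm{KL}(\rho\|\pi)=\ln M .$$
*If $\varphi(1\pm\sqrt t)\le1$, the same holds with $M=\lceil e^{tn}\rceil$ and $\sqrt t$ in place of $\Omega(t)$.*

*(iii) Under the assumption $\chi^2\le1$, and even with one voter, no valid bound satisfies (5) with a radius $o(L)$ in place of $CL$.*

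*Proof.* (i) If $H^2(\bar Q,\bar P)\le\eta$, the laws of $(S,T)$ under $Q$ and $P$ have Hellinger affinity at least $1-\eta/2$. Their total variation distance is then at most $\sqrt\eta$. Validity under $Q$ gives $\Pr(\hat B(\rho)\ge R_{Q_t}(G_\rho))\ge1-\delta-\sqrt\eta$. Let the risks increase to $U_\eta(\rho)$.

For the other parts we use a standard mixture computation. Suppose that $P_i=(1+\zeta_i)P_0$ for $i\le M$, where the $\zeta_i$ are centered and orthogonal in $L^2(P_0)$, with $\mathbf E\zeta_i^2\le t$. Then
$$\chi^2\Big(\frac1M\sum_iP_i^m\,\Big\|\,P_0^m\Big)=\frac1{M^2}\sum_{i,i'}(1+\mathbf E\zeta_i\zeta_{i'})^m-1\le\frac{(1+t)^m}M.\tag{15}$$

(ii) There is a finitely supported pair $(w,\Delta)$, feasible for $\Omega(t)$, with
$$\mathbf Ew\Delta\ge\tfrac34\Omega(t)\qquad\text{and}\qquad\mathbf E\varphi(w)=1.$$
To obtain it, start from a nearly optimal $(r,\Delta)$, round $\Delta$ down to a fine grid, and replace $r$ by $\mathbf E[r\mid\Delta]$. Then multiply $r$ by an independent $\mathrm{Bernoulli}(p)/p$ variable. This preserves $\mathbf Er$ and $\mathbf Er\Delta$. The divergence is continuous in $p$ and tends to infinity as $p\to0$, so it equals $1$ for some $p$.

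An input consists of $(w,\Delta)$ and $M$ independent uniform signs $x_1,\dots,x_M$. The voters are $h_i(x)=x_i$. The source label is an independent uniform sign, and $P_t=wP_s$.

Forgetting all signs except $x_i$ preserves admissibility and the risk of $h_i$, and does not increase Hellinger distances. It leaves a problem that does not depend on $m,n,i$. In that problem, any competitor for $U_0$ has a density $r$ with $\mathbf E[r\mid x]=w$ and $\mathbf E\varphi(r)\le\mathbf E\varphi(w)$. Strict convexity forces $r=w$, so $U_0=\frac12$. By Proposition 7(a), $U_\eta\le\frac12+o(1)$ for every point mass $\rho$.

Now multiply both domains by $1-\Delta yx_i$. The marginals and the density ratio do not change, so this pair is admissible. The target risk of $h_i$ becomes $\frac12+\frac12\mathbf Ew\Delta$. Under each of these $M$ pairs, with probability at least $1-\delta$, some point mass has $\hat B\ge\frac12+\frac38\Omega(t)$. Since $(1+t)^me^{-tm}\to0$, (15) transfers this event to the original pair.

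For the second claim, take uniform signs with label $+1$ in both domains. The same reduction gives $U_\eta\le\frac12+o(1)$. Multiplying the target by $1-\sqrt t\,x_i$ gives an admissible pair in which $h_i$ has risk $\frac12+\frac12\sqrt t$. Apply (15) to the target sample.

(iii) Let $l\to\infty$, and set $m=l^3$, $n=l^2$, $p=1/l$ and $M=\lceil e^{2l}\rceil$. Let $X=\{o\}\cup E$, with $E=\{-1,1\}^M$, and let $E_i=\{x\in E:x_i=1\}$. The voter is constantly $+1$, as are all labels on $E$. Consider the following domains.

- The source spreads mass $2p^2$ uniformly on $E$. The rest is at $o$, with a uniform label.
- Target $0$ spreads mass $p$ uniformly on $E$. The rest is at $o$, with label $-1$ with probability $\frac34$.
- Target $i\ge1$ spreads mass $p$ uniformly on $E_i$. The rest is at $o$, with a uniform label.

For $l\ge2$, each pair has $\mathbf E_sr^2\le2$ and is admissible. The marginal of target $i$ has density $1+x_i\mathbf 1_E$ with respect to that of target $0$, and $(1+p)^n/M\le e^{-l}$. By (15) and validity under target $0$, there is an $i\ge1$ under which $\hat B\ge\frac34(1-p)$ with probability at least $1-\delta-o(1)$.

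Let $\nu$ be uniform on the $M$ correct models. Then $L=O(l)$, and both additive terms in (5) tend to $0$.

Take $\eta=o(l)$, and let $Q$ be admissible and within radius $\eta$ of pair $i$. Then
$$Q_s(E_i\times Y)\le(1+o(1))p^2,\qquad Q_t(E_i\times Y)\ge(1-o(1))p .$$
So $E_i$ contributes at least $1-o(1)$ to $\mathbf E_{Q_s}r^2\le2$. We also have $Q_s(o,y)\to\frac12$ and $\sum_yQ_t(o,y)\to1$. Hence $2\sum_yQ_t(o,y)^2\le1+o(1)$, which forces $Q_t(o,-1)\to\frac12$. Thus $U_\eta\to\frac12$, leaving a gap of $\frac14-o(1)$. ∎

By (i), for $\delta\le\frac14$, any valid bound given $16CL$ times fewer examples is at least the first term of (5) with probability at least $\frac12$. This holds on every pair of domains. By (iii), the linear dependence of the radius on $K$ cannot be reduced.

The domains in (ii) do not depend on $\hat B$, so that lower bound applies even when $K=0$. Take $m=n\to\infty$ and posteriors with $\mathrm{KL}(\rho\|\pi)\sim tm$. The worst-case price of learning the posterior then lies between
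$$\tfrac13\,\Omega(t)\qquad\text{and}\qquad 2C\,\Omega\big(t\ln^3(e+e/t)\big).$$
Under $\mathrm{KL}(P_t\|P_s)\le\kappa$ with $\kappa$ fixed, these agree up to a constant, because $\Omega(t)\asymp1/\ln(1/t)$ as $t\to0$. The upper estimate follows from the Donsker–Varadhan inequality applied to $\frac12\ln(1/t)\,\Delta$. The lower one follows by taking for $\Delta$ the indicator of an event of probability $t$.

Keeping $\mathrm{KL}(\rho\|\pi)$ out of the radius changes the rate. Assume $\chi^2\le1$, let $P_s$ be uniform on $\{0,1\}\times Y$, let $D_t$ be concentrated at $1$, and consider the voter $+1$. Then $U_0=\frac12$. Raising the source mass at $1$ to $\frac12(1+\sqrt{\eta/m})$ frees enough divergence to give
$$U_\eta\ge\tfrac12+\tfrac12(\eta/m)^{1/4}\qquad(\eta\le m).$$
A union bound over voters would put $\ln|\mathcal H|$ in the radius, where it can cost a fourth root. Theorem 3 pays only a square root for the posterior, up to the logarithmic factor.

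Some limitations remain. We do not know whether the factor $\ln^3$ can be removed for general $\varphi$, and we give no efficient algorithm for minimizing $\hat U$. The constants are also large, so the bounds of [1, 2, 3] may be numerically smaller on small samples. Their minimum with $\hat U$, after splitting $\delta$, keeps both guarantees.
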